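\documentclass{article}
\usepackage{bm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}

\title{Approximating Conditionally Optimal Bounds\\ by Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Preliminaries}

This document concerns lower confidence bounds on the mean $E[F]$, where $F$ ranges over the set $\mathcal{F}$ of all distributions on a finite set of reals
\begin{equation}
    S = \{S_0, \ldots, S_{m-1}\}, \qquad S_{\min} = S_0 < \cdots < S_{m-1} = S_{\max}.
\end{equation}
A sample $\x$ of size $n$ is identified with its order statistics $x_{(1)} \leq \cdots \leq x_{(n)}$, and $\Omega$ is the set of all samples. We write $P_F$ for probability under independent draws from $F$, $X$ for a single draw, and $\delta_s$ for the point mass at $s$. The level $\alpha \in [0,1)$ is fixed throughout.

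Bissias~\cite[Theorem 7]{bissias} proved that if $S$ is evenly spaced, with spacing $c$, then the conditionally optimal bound for a quantile preorder can be computed in polynomial time to within $c + \epsilon$, for any $\epsilon > 0$. We regard this result, to which the title of~\cite{bissias} refers, as the main theorem of that paper. Its proof there, the only one we know of, reduces the support first to three points and then, at a cost of $c$, to two. We replace both reductions by one application of Markov's inequality. This gives an exact formula for the bound (Theorem~\ref{thm:formula}), and with it the main theorem with error $\epsilon$ and no condition on spacing (Theorem~\ref{thm:main}).

That proof occupies Section~\ref{sec:quantile} and needs only the definitions that precede it. The other sections give short proofs of the remaining theorems of~\cite{bissias}. No result of that paper is assumed.

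\begin{definition}
    A \emph{total preorder} $R$ is a reflexive, transitive relation $\lesssim_R$ on $\Omega$ under which any two samples are comparable. The \emph{upper set} of $\x$ is
    \begin{equation}
        \Omega(\x, R) = \{\y \in \Omega : \x \lesssim_R \y\}.
    \end{equation}
    An antisymmetric total preorder $T$ is a \emph{total order}, and is written $\leq_T$.
\end{definition}

\begin{definition}
    The notation $\x \leq \y$ means that $x_{(i)} \leq y_{(i)}$ for every $i$, and $\x < \y$ adds the requirement $\x \neq \y$. A total order $T$ is \emph{monotone} if $\x \leq \y$ implies $\x \leq_T \y$. The \emph{homogeneous} sample $\bm S_j$ has all $n$ entries equal to $S_j$.
\end{definition}

\subsection{Common orders}

\begin{definition}
    For $1 \leq i \leq n$, the \emph{quantile preorder} $R_i$ ranks samples by their $i$th order statistic: $\x \lesssim_{R_i} \y$ means $x_{(i)} \leq y_{(i)}$.
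\end{definition}

\begin{definition}
    In the \emph{low lexicographic order} $T_\ell$, a sample $\x$ precedes a different sample $\y$ if $x_{(i)} < y_{(i)}$ at the smallest index $i$ where they differ. The \emph{high lexicographic order} $T_h$ uses the largest such index instead.
\end{definition}

\section{Conditional-Optimality}

\begin{definition}
\label{def:optimal}
    A \emph{bound} is a function $B: \Omega \to [-\infty, \infty]$. It is \emph{valid} if
    \begin{equation}
        P_F[\{\y : B(\y) > E[F]\}] \leq \alpha \quad \text{for all } F \in \mathcal{F}.
    \end{equation}
    It is \emph{consistent} with total preorder $R$ if $\x \lesssim_R \y$ implies $B(\x) \leq B(\y)$. It is \emph{conditionally optimal} for $R$ if it is the pointwise greatest valid bound consistent with $R$.
\end{definition}

\begin{definition}
\label{def:pessimal}
    The \emph{pessimal bound} for total preorder $R$ is
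    \begin{equation}
    \label{eq:pessimal}
        B_R^*(\x) = \inf\{E[F] : F \in \mathcal{F},\ P_F[\Omega(\x, R)] > \alpha\},
    \end{equation}
    where $\inf \emptyset = \infty$.
\end{definition}

Both definitions match those of~\cite{bissias}. Consistency is defined there by requiring $B$ to be nondecreasing along every total order obtained by breaking the ties of $R$. This is the same condition, since $\x \lesssim_R \y$ exactly when some such order places $\x$ no later than $\y$. The pessimal bound is defined there as the minimum mean over the closure of the set of distributions in Equation~\ref{eq:pessimal}, assumed non-empty. This is the same number, since the mean is continuous on the compact simplex $\mathcal{F}$.

The next theorem and its proof are classical. The construction is due to Buehler~\cite{buehler}, and was justified by Jobe and David~\cite{jobe} and by Lloyd and Kabaila~\cite{lloyd}. In the present setting it appears in~\cite{lm} for total orders and in~\cite[Theorem 2]{bissias} for total preorders; see~\cite{blm,phan} for more general sample spaces. We include the argument to keep this document self-contained.

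\begin{theorem}[Buehler~\cite{buehler}]
\label{thm:buehler}
    The bound $B_R^*$ is conditionally optimal for every total preorder $R$.
\end{theorem}
\begin{proof}
    If $\x \lesssim_R \y$, then $\Omega(\y, R) \subseteq \Omega(\x, R)$, so $B_R^*(\x) \leq B_R^*(\y)$. Thus $B_R^*$ is consistent.

    Fix $F$ and let $A = \{\y : B_R^*(\y) > E[F]\}$. If $A$ is non-empty, take an $R$-least $\x \in A$. Then $A \subseteq \Omega(\x, R)$, and $E[F] < B_R^*(\x)$ forces $P_F[\Omega(\x, R)] \leq \alpha$. Thus $B_R^*$ is valid.

    Finally, let $B$ be consistent with $R$ and suppose that $B(\x) > B_R^*(\x)$. Then some $F$ has $E[F] < B(\x)$ and $P_F[\Omega(\x, R)] > \alpha$. By consistency $B$ exceeds $E[F]$ on all of $\Omega(\x, R)$, so $B$ is not valid.
\end{proof}

\section{Quantile Preorders}
\label{sec:quantile}

In this section we prove the main theorem. The two-point distributions and the binary search used below both occur in the proof of Bissias~\cite{bissias}. What we add is a direct argument that these distributions are exactly extremal in all of $\mathcal{F}$.

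Related ideas appear elsewhere. Phan and Learned-Miller~\cite[Section 2.3]{phan} use a sharp tail inequality to evaluate the optimal bound when samples are ordered by their mean. Bissias and Learned-Miller~\cite[Theorem 5]{blm} use two-point distributions to prove conditional optimality on the half-line, under a hypothesis that corresponds to the case $i = 1$ below. Deriving a valid bound on the mean from confidence statements about the distribution function is an old technique~\cite{breth,gat}, and we claim no novelty for the validity of the bound that we obtain.

\begin{definition}
    For $1 \leq i \leq n$ and $p \in [0,1]$, let
    \begin{equation}
        Q_i(p) = \sum_{j = n-i+1}^{n} \binom{n}{j} p^j (1-p)^{n-j},
    \end{equation}
    the probability of at least $n-i+1$ successes in $n$ independent trials with success probability $p$. This polynomial increases strictly from $Q_i(0) = 0$ to $Q_i(1) = 1$, its derivative being $n \binom{n-1}{i-1} p^{n-i} (1-p)^{i-1}$. We denote by $p_i \in [0,1)$ the unique solution of $Q_i(p_i) = \alpha$. It is the lower confidence limit of Clopper and Pearson~\cite{clopper} for $n-i+1$ successes.
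\end{definition}

\begin{theorem}
\label{thm:formula}
    For every $\x \in \Omega$ and $1 \leq i \leq n$,
    \begin{equation}
        B_{R_i}^*(\x) = S_{\min} + p_i \, (x_{(i)} - S_{\min}).
    \end{equation}
\end{theorem}
\begin{proof}
    Put $s = x_{(i)}$ and $d = s - S_{\min}$. A sample lies in $\Omega(\x, R_i)$ exactly when at least $n-i+1$ of its entries are $\geq s$. Hence $P_F[\Omega(\x, R_i)] = Q_i(P_F[X \geq s])$, and
    \begin{equation}
        B_{R_i}^*(\x) = \inf\{E[F] : F \in \mathcal{F},\ P_F[X \geq s] > p_i\}.
    \end{equation}
    For every $F$ in this infimum, Markov's inequality gives
    \begin{equation}
        E[F] - S_{\min} \geq d \, P_F[X \geq s] \geq p_i d.
    \end{equation}
    Conversely, for each $p \in (p_i, 1]$ the distribution $(1-p)\delta_{S_{\min}} + p\delta_s$ takes part in the infimum and has mean $S_{\min} + pd$. Let $p \downarrow p_i$.
\end{proof}

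\begin{theorem}[Main theorem]
\label{thm:main}
    Given $\x \in \Omega$, $1 \leq i \leq n$, $\alpha \in [0,1)$, and $\epsilon > 0$, one can compute in polynomial time a number $\widehat{B}$ satisfying
    \begin{equation}
    \label{eq:approx}
        B_{R_i}^*(\x) - \epsilon \leq \widehat{B} \leq B_{R_i}^*(\x).
    \end{equation}
    More precisely, with $d = x_{(i)} - S_{\min}$, the number of arithmetic operations and comparisons is polynomial in $n$ and $\log(2 + d/\epsilon)$. For rational input, the number of bit operations is polynomial in $n$ and the input length.
\end{theorem}
\begin{proof}
    Let $k \geq 0$ be the least integer with $d \leq 2^k \epsilon$. We find the first $k$ binary digits of $p_i$.
    \begin{enumerate}
        \item Set $a = 0$.
        \item For $t = 1, \ldots, k$, add $2^{-t}$ to $a$ if $Q_i(a + 2^{-t}) \leq \alpha$.
        \item Return $\widehat{B} = S_{\min} + ad$.
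    \end{enumerate}
    The test in Step 2 is equivalent to $a + 2^{-t} \leq p_i$, so by induction $a \leq p_i < a + 2^{-t}$ after round $t$. By Theorem~\ref{thm:formula}, $B_{R_i}^*(\x) - \widehat{B} = (p_i - a)d$ lies in $[0, 2^{-k}d]$, which proves Inequality~\ref{eq:approx}.

    Each of the $k$ tests evaluates $Q_i$ at a point $u/2^k$ with $u$ an integer and $0 < u < 2^k$. The value is
    \begin{equation}
        2^{-kn} \sum_{j = n-i+1}^{n} \binom{n}{j} u^j (2^k - u)^{n-j},
    \end{equation}
    which can be found exactly with $O(n^2)$ additions and multiplications of $O(kn)$-bit integers, and then compared with $\alpha$. Both claims about running time follow.
\end{proof}

Since $\epsilon < c + \epsilon$, Theorem~\ref{thm:main} contains~\cite[Theorem 7]{bissias}. The output never exceeds $B_{R_i}^*$, so it is itself a valid bound. The proof of Theorem~\ref{thm:formula} also shows that the infimum is unchanged when $F$ is confined to any subset of $S$ containing $S_{\min}$ and $x_{(i)}$, which gives~\cite[Theorem 6]{bissias}.

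A reader comparing the two algorithms will find two small differences. The search in~\cite{bissias} is written with the binomial tail starting at $n-i$, whereas the upper set requires $n-i+1$. It also takes the two-point mean to be $p\,x_{(i)}$, which presumes $S_{\min} = 0$.

\section{Monotone Orders}

The next theorem collects Theorems 4 and 5 and Corollary 1 of~\cite{bissias}. Its proof is a condensed form of the argument given there. The simplification comes afterwards, when we evaluate the two extremes by means of Theorem~\ref{thm:formula}.

\begin{theorem}[Bissias~\cite{bissias}]
\label{thm:sandwich}
    Every monotone total order $T$ satisfies, for each $j$,
    \begin{equation}
    \label{eq:inclusions}
        \Omega(\bm S_j, T_\ell) \subseteq \Omega(\bm S_j, T) \subseteq \Omega(\bm S_j, T_h).
    \end{equation}
    Consequently, $\bm S_j \leq_T \x \leq_T \bm S_k$ implies $B_{T_h}^*(\bm S_j) \leq B_T^*(\x) \leq B_{T_\ell}^*(\bm S_k)$.
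\end{theorem}
\begin{proof}
    If $y_{(1)} < S_j$, then $\y$ strictly precedes $\bm S_j$ in $T_\ell$. Otherwise $\bm S_j \leq \y$, and so $\bm S_j \leq_{T_\ell} \y$. Symmetrically, if $y_{(n)} > S_j$, then $\y$ strictly follows $\bm S_j$ in $T_h$. Otherwise $\y \leq \bm S_j$, and so $\y \leq_{T_h} \bm S_j$. Therefore
    \begin{equation}
    \label{eq:lexi}
        \Omega(\bm S_j, T_\ell) = \{\y : \bm S_j \leq \y\}, \qquad
        \Omega(\bm S_j, T_h) = \Omega \setminus \{\y : \y < \bm S_j\}.
    \end{equation}
    As $T$ is monotone and antisymmetric, $\Omega(\bm S_j, T)$ contains every $\y \geq \bm S_j$ and no $\y < \bm S_j$. This proves Inclusions~\ref{eq:inclusions}. If $\bm S_j \leq_T \x \leq_T \bm S_k$, they give
    \begin{equation}
        \Omega(\bm S_k, T_\ell) \subseteq \Omega(\x, T) \subseteq \Omega(\bm S_j, T_h),
    \end{equation}
    and enlarging the upper set in Equation~\ref{eq:pessimal} cannot raise the infimum.
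\end{proof}

\subsection{Values at homogeneous samples}

Theorem 3 and Lemmas 6 and 7 of~\cite{bissias} are proved there by three separate limiting arguments. Here they follow from the cases $i = 1$ and $i = n$ of Theorem~\ref{thm:formula}, together with a two-point test that is also used in~\cite[Corollary 1]{blm}.

\begin{corollary}
    Write $\mu_j(p) = S_{\min} + p\,(S_j - S_{\min})$. Then $B_{T_\ell}^*(\bm S_j) = \mu_j(\sqrt[n]{\alpha})$, and no valid bound takes a higher value at $\bm S_j$. Moreover,
    \begin{equation}
        \mu_j(1 - \sqrt[n]{1-\alpha}) \leq B_{T_h}^*(\bm S_j) \leq \mu_{j+1}(1 - \sqrt[n]{1-\alpha}),
    \end{equation}
    where the second inequality is asserted for $j < m-1$.
\end{corollary}
\begin{proof}
    From $Q_1(p) = p^n$ and $Q_n(p) = 1 - (1-p)^n$ we get $p_1 = \sqrt[n]{\alpha}$ and $p_n = 1 - \sqrt[n]{1-\alpha}$. Equation~\ref{eq:lexi} shows that $\Omega(\bm S_j, T_\ell) = \Omega(\bm S_j, R_1)$ and
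    \begin{equation}
        \Omega(\bm S_{j+1}, R_n) \subseteq \Omega(\bm S_j, T_h) \subseteq \Omega(\bm S_j, R_n),
    \end{equation}
    the first inclusion for $j < m-1$. Theorem~\ref{thm:formula} now gives the equality and both inequalities.

    Let $B$ be any valid bound and $p \in (p_1, 1]$. The distribution $(1-p)\delta_{S_{\min}} + p\delta_{S_j}$ has mean $\mu_j(p)$ and produces $\bm S_j$ with probability at least $p^n > \alpha$. Validity forces $B(\bm S_j) \leq \mu_j(p)$. Let $p \downarrow p_1$.
\end{proof}

\section{Refinements of $\mathcal{F}$}

It remains to treat~\cite[Theorem 8]{bissias}, which restricts the support needed to compute $B_{T_\ell}^*(\x)$. The original proof moves mass downwards~\cite[Lemma 8]{bissias} and then checks, using an integral formula for order statistics, that the probability of the upper set is unchanged. We apply the same move to each draw instead. The event itself is then unchanged, so no probability has to be calculated, and the argument covers $T_h$ as well.

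\begin{definition}
    For $C \subseteq S$, the set $C^+$ consists of $S_{\min}$, the elements of $C$, and the immediate successor in $S$ of each element of $C \setminus \{S_{\max}\}$.
\end{definition}

\begin{theorem}
    Let $C$ be the set of values occurring in $\x$, and let $T$ be $T_\ell$ or $T_h$. Then
    \begin{equation}
        B_T^*(\x) = \inf\{E[F] : F \in \mathcal{F},\ P_F[X \in C^+] = 1,\ P_F[\Omega(\x, T)] > \alpha\}.
    \end{equation}
\end{theorem}
\begin{proof}
    For $t \in S$, let $\phi(t)$ be the largest element of $C^+$ not exceeding $t$. For each $s \in C$, the numbers $\phi(t) - s$ and $t - s$ have the same sign. Indeed, $t < s$ gives $\phi(t) \leq t < s$, and $t = s$ gives $\phi(t) = s$. If $t > s$, then $\phi(t)$ is at least the successor of $s$.

    Apply $\phi$ to each entry of a sample $\y$. Since $\phi$ is nondecreasing, the new order statistics are $\phi(y_{(i)})$, so the sign of $y_{(i)} - x_{(i)}$ is preserved for every $i$. These signs determine whether $\y \in \Omega(\x, T)$. Replacing $F$ by the law of $\phi(X)$ therefore preserves $P_F[\Omega(\x, T)]$. It also puts all mass on $C^+$, and it does not raise the mean because $\phi(t) \leq t$. Hence restricting to such distributions leaves the infimum in Equation~\ref{eq:pessimal} unchanged.
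\end{proof}

As with Definition~\ref{def:pessimal}, when this set of distributions is non-empty the infimum equals the minimum over its closure, which is the form stated in~\cite{bissias}.

\begin{thebibliography}{10}

\bibitem{clopper}
C.~J. Clopper and E.~S. Pearson.
The use of confidence or fiducial limits illustrated in the case of the binomial.
\emph{Biometrika} 26 (1934), 404--413.

\bibitem{buehler}
R.~J. Buehler.
Confidence intervals for the product of two binomial parameters.
\emph{Journal of the American Statistical Association} 52 (1957), 482--493.

\bibitem{breth}
M.~Breth, J.~S. Maritz, and E.~J. Williams.
On distribution-free lower confidence limits for the mean of a nonnegative random variable.
\emph{Biometrika} 65 (1978), 529--534.

\bibitem{jobe}
J.~M. Jobe and H.~T. David.
Buehler confidence bounds for a reliability-maintainability measure.
\emph{Technometrics} 34 (1992), 214--222.

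\bibitem{lloyd}
C.~J. Lloyd and P.~Kabaila.
On the optimality and limitations of Buehler bounds.
\emph{Australian \& New Zealand Journal of Statistics} 45 (2003), 167--174.

\bibitem{gat}
Y.~Gat.
A rigorous lower confidence bound for the expectation of a positive random variable.
\emph{Electronic Journal of Statistics} 2 (2008), 1021--1027.

\bibitem{bissias}
G.~Bissias.
Algorithms for approximating conditionally optimal bounds.
arXiv:2507.15529, 2025.

\bibitem{lm}
E.~Learned-Miller and G.~Bissias.
On the admissibility of bounds on the mean of discrete, scalar probability distributions from an i.i.d.\ sample.
arXiv:2502.17223, 2025, revised 2026.

\bibitem{blm}
G.~Bissias and E.~Learned-Miller.
On the order-conditional optimality of Gaffke's bound.
arXiv:2607.22971, 2026.

\bibitem{phan}
M.~Phan and E.~Learned-Miller.
Towards automated confidence bound provers and searchers.
arXiv:2607.10379, 2026.

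\end{thebibliography}

\end{document}
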